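# Distribution-free lower bounds on risk taking in dynamic portfolio choice for survival

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent withdraws a fixed amount every period and divides the remaining wealth, without borrowing or short sales, between a risk-less asset and a risky asset. Risky returns are i.i.d. with a continuous density on a compact interval, and the objective is the probability of surviving forever. Roy (1995) proved a lower bound on the optimal risky share that depends on the density only through its support. This paper studies the best bound of that kind. Apart from countably many points, the relevant range of wealth splits into a sequence of open intervals. On the first interval, the best bound is found in closed form for all parameter values, and it can exceed Roy's bound by an arbitrarily large factor. One explicit inequality decides whether Roy's bound is best possible on all the intervals. As the worst risky return rises to the safe return, the best bound converges pointwise on every interval, at an exactly linear rate, to an explicit sawtooth function.

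*Keywords:* Survival; Ruin; Dynamic portfolio choice; Distribution-free bounds; Interchange argument

## 1. Introduction

One attraction of survival as an objective is that attitudes to risk are derived from it and need not be assumed. A household that cannot finance its subsistence out of safe interest must gamble, whatever it thinks of the odds. An observer rarely knows those odds, so it is useful to know how much gambling the theory predicts when only the range of possible returns is given.

In continuous time, with diffusion returns, optimal policies can be computed (Majumdar and Radner, 1991; Browne, 1997; Bayraktar and Young, 2007). The discrete-time theory with a general return density is due to Roy (1995). He showed that the poorest agents with any chance of survival hold only the risky asset. For the remaining agents who are not yet safe, he showed that the risky share must be large enough for the best possible return to keep wealth from falling. To our knowledge, this bound has not been improved since.

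Other discrete-time work has a different focus. Rook (2015) and Brown (2023) compute optimal withdrawal portfolios over finite horizons for specified distributions. In gambling theory, natural rules can fail when stakes are limited or the goal grows over time (Heath et al., 1972; Chen et al., 2004; Schweinsberg, 2005). Guilmant et al. (2026) show that ruin-minimizing strategies in solvency games can be aperiodic. Such examples might suggest that nothing beyond Roy's one-period argument holds for all densities.

We show that more does hold. Since returns are i.i.d., a small bet followed by a large one can be imitated by a large bet followed by a small one. The second order is better when the first bet is too small, and this yields a new lower bound. On the first interval of wealth above Roy's region of full investment, the larger of the new bound and Roy's is exactly the best possible. We also obtain a necessary and sufficient condition for Roy's bound to be best possible throughout, apart from countably many points.

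The improvement takes a simple form when the worst risky return is close to the safe return. Suppose that safe investment would first make survival impossible after $n$ periods. Then, up to an error proportional to the gap between these two returns, the agent keeps at most the present value of $n$ withdrawals in the safe asset. No stronger statement holds for all densities.

Interchange arguments are familiar from stochastic scheduling (see Ross, 1983). Our examples use the device, found in Heath et al. (1972), of making some outcomes so rare that policies are ranked by a few critical sequences of outcomes.

The results have two limitations. When Roy's bound can be improved, there may be finitely many further intervals on which we obtain only upper and lower estimates of the best bound. Also, the extremal densities have several sharp peaks and a mean near the best return. Our lower bounds hold for all admissible densities, but we do not claim that they are sharp within a narrower class, such as that of unfavorable assets.

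Section 2 sets out the model, Section 3 explains and states the results, and Section 4 proves them.

## 2. The model

We use the model of Roy (1995). In period $t$ the agent has wealth $W_t$, withdraws $c>0$, and places a share $\alpha_t\in[0,1]$ of the remainder in the risky asset. With gross returns $\rho_t$ on the risky asset and $r$ on the risk-less one,

$$W_{t+1}=(\alpha_t\rho_t+(1-\alpha_t)r)(W_t-c).$$

**Assumption 1.** We have $r>1$ and $0<a<r<b<\infty$. The returns $\rho_t$ are i.i.d. with support $[a,b]$ and a density $g$ that is continuous on $[a,b]$.

Call such a density *admissible*. Let $V(w)$ be the maximal probability that $W_t\ge c$ for all $t$, given $W_0=w$. Put

$$A=\frac{cb}{b-1},\qquad B=\frac{cr}{r-1},\qquad G=c+\frac Ar,\qquad \lambda(w)=\frac{w-r(w-c)}{(b-r)(w-c)}.$$

The following parts of Roy's Theorem 1 are the only outside results that we use.

**Theorem A** (Roy, 1995). *The function $V$ is continuous, equals $0$ for $w\le A$, equals $1$ for $w\ge B$, and is strictly increasing on $[A,B]$. For $w\ge c$,*

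$$V(w)=\max_{0\le\alpha\le1}E\,V\big((\alpha\rho+(1-\alpha)r)(w-c)\big).$$

*Let $\phi_g(w)$ be the set of maximizers. The stationary optimal policies are the measurable selections from $\phi_g$. On $(A,G]$ we have $\phi_g(w)=\{1\}$. On $(G,B)$ every element of $\phi_g(w)$ is at least $\lambda(w)$.*

For fixed $a,b,r,c$, the best distribution-free lower bound on the optimal share is

$$\ell(w)=\inf\{\alpha:\ \alpha\in\phi_g(w)\text{ for some admissible }g\}.$$

Theorem A says that $\ell\ge\lambda$ on $(G,B)$.

## 3. Main results

A period of safe investment multiplies $B-w$ by $r$. Define

$$G_n=B-(B-A)r^{-n},\qquad I_n=(G_n,G_{n+1}),\qquad n\ge1.$$

Then $G_1=G$, and the intervals $I_n$ cover $(G,B)$ except for their end points. From $I_n$, exactly $n$ periods of safe investment lead into $(A,G)$, where the agent makes a last bet with everything. For $w\in I_n$ let

$$\Lambda(w)=1-\frac{c\,(r^{-1}+\dots+r^{-n})}{w-c}.$$

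This is the share of an agent who sets aside the present value of $n$ withdrawals and risks the rest. It is a sawtooth function: across each $I_n$, the ratio $\Lambda/\lambda$ rises from $1$ to $b$.

To see why $\Lambda$ matters, take $w\in I_1$ and put $s=r(w-c)-c$. An agent who risks an amount $\theta<s/r$ today, and everything tomorrow, ends with

$$\rho_1\big(s+\theta(\rho_0-r)\big).$$

He could instead risk $s/r$ today, which is the share $\Lambda(w)$, and $\rho_0\theta$ tomorrow. He would then end with

$$\rho_0\big(s+\theta(\rho_1-r)\big),$$

which has the same distribution. The small first bet can therefore be better only if a good first return lets the agent be cautious afterwards, and so withstand a loss.

Quantifying this advantage leads to

$$R=r+\frac{(r-1)(r-a)}{b-r},\qquad H=B-\frac{B-A}{R},\qquad \rho^*(w)=\frac{rA}{a\,(r(w-c)-c)}.$$

At the share $\lambda$, the worst return multiplies $B-w$ by $R$. So an optimizing agent can withstand that return only if his wealth exceeds $H$. The number $\rho^*(w)$ is the return needed to reach $A$ after holding the share $\Lambda(w)$, suffering the worst return, and then risking everything. Define

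$$\sigma(w)=\frac{H-r(w-c)}{(\rho^*(w)-r)(w-c)},\qquad w\in I_1. \tag{1}$$

This is the share at which the return $\rho^*(w)$ carries wealth exactly to $H$. It turns out that $\sigma$ exceeds $\lambda$ somewhere precisely when

$$a(\sqrt R-1)>(R-r)(\sqrt R+1). \tag{2}$$

For example, with $r=1.05$ and $a=0.9$, condition (2) fails at $b=1.55$ and holds at $b=1.6$.

The improvement can be large. If $c=1$, $r=1.05$, $[a,b]=[1,3]$ and $w=3$, then $\lambda\approx0.23$ and $\sigma\approx0.46$. If $b\to\infty$ with the other parameters fixed and $0<s<c/r$, then $\lambda(w)\to0$, whereas

$$\sigma(w)\to\frac{as(c-rs)}{r^2(c-as)(w-c)}>0.$$

**Theorem 1** (The main result). *Under Assumption 1 the following hold.*

*(i) For every $w\in I_1$, $\ \ell(w)=\max\{\lambda(w),\sigma(w)\}$.*

*(ii) If (2) holds, then $\ell>\lambda$ on a non-empty open subinterval of $I_1$. If (2) fails, then $\ell=\lambda$ on every $I_n$.*

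*(iii) For every $n\ge1$ and $w\in I_n$ there is a constant $C$, depending only on $w,b,r,c$, such that for all $a\in(0,r)$,*

$$\Lambda(w)-C(r-a)\ \le\ \ell(w)\ \le\ \max\Big\{\lambda(w),\ \frac ar\Lambda(w)\Big\}.$$

*In particular, $\Lambda(w)-\ell(w)$ is of exact order $r-a$ as $a\uparrow r$.*

*(iv) If $R^n\ge r^{n+1}$, then $\ell=\lambda$ on $I_n$.*

In the excluded case $a=r$, full investment in the risky asset is optimal at every wealth. Part (iii) shows that the guaranteed share tends to $\Lambda$, and not to $1$, as this case is approached. It also gives $\ell<1$ on $I_1$, so the threshold $G$ cannot be raised for any support. By part (iv), only finitely many intervals allow any improvement for a given support.

## 4. Proofs

The argument has four steps:

1. We normalize the problem and record two preliminary facts (Lemmas 1 and 2).
2. We prove the lower bounds by moving the first return to a later period (Propositions 1 and 2).
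3. We construct densities for which all optimal shares are small (Lemmas 3 and 4, and Proposition 3).
4. We combine these results to prove Theorem 1.

Put $\beta=(b-r)/(r-1)$ and $Z=(\rho-r)/\beta$. We call a value of $Z$ a *draw*. Its support is $[-k,\tau]$, where $k=R-r$ and $\tau=r-1$. Note that $a=r-\beta k$.

The *deficit* at wealth $w$ is $y=(B-w)/(B-A)$. Let $\psi(y)=1-V(w)$. Then $\psi$ is non-decreasing on the real line, $\psi(y)=0$ exactly when $y\le0$, and $\psi(y)=1$ exactly when $y\ge1$. Put

$$\Theta(y)=\frac{\beta(w-c)}{B-A}=1+\beta(1-y).$$

The share $\alpha$ moves the deficit to $ry-\alpha\Theta(y)Z$. Hence

$$\psi(y)\le E\,\psi(ry-\theta Z)\qquad\text{whenever }0\le\theta\le\Theta(y). \tag{3}$$

For $0<y\le1$ let $M(y)=\Theta(y)/y=1/\lambda(w)$. This function is strictly decreasing, with $M(1)=1$. We call $u=\alpha/\lambda(w)\in[0,M(y)]$ the *action*. It moves the deficit to $y(r-uZ)$. By Theorem A, every optimal action at a deficit in $(0,1)$ is at least $1$.

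For $y\ge1/r$ with $\Theta(y)>0$, let

$$\gamma(y)=\frac{ry-1}{\Theta(y)}.$$

This is the draw at which full investment leads to deficit $1$. It maps $[1/r,1]$ increasingly onto $[0,\tau]$.

Throughout, $d$ is the deficit of a given $w\in I_n$, and

$$x=r^nd\in(1/r,1),\qquad U=M(x)=\Lambda(w)/\lambda(w)>1.$$

For $0\le j\le k$ define

$$y_j=d(r+Uj)(r+j)^{n-1},\qquad \nu(j)=\frac1{\gamma(y_j)}\Big(r-\frac1{d(r+j)^n}\Big). \tag{4}$$

We use $\nu(j)$ only when $y_j<1$ or $n=1$. For $n=1$, the relation $\Theta(x)=rUd$ gives, for every $z\in[-k,\tau]$,

$$r\,d(r-Uz)=rx-\Theta(x)z,\qquad \Theta\big(d(r-Uz)\big)=(r+\beta z)Ud>0. \tag{5}$$

So $\nu(j)$ is well defined and positive in both cases.

**Lemma 1.** *Let $F_z(y)=ry-\Theta(y)z$ for $z\ge0$, and $F_z(y)=(r-z)y$ for $z<0$. Then $\psi(y)\ge E\,\psi(F_Z(y))$ for every real $y$.*

**Proof.** If $y\ge1$, the left side is $1$. If $y\le0$, the right side is $0$. Otherwise (3) holds with equality for some $\theta\in[y,\Theta(y)]$, and for this $\theta$ we have $ry-\theta z\ge F_z(y)$ for all $z$. □

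**Lemma 2.** *Let $w\in I_1$. Then $\nu$ is decreasing on $[0,k]$, and*

$$\nu(k)=\sigma(w)/\lambda(w)\le (a/r)U.$$

*If (2) holds, then $\sigma>\lambda$ on a non-empty open subinterval of $I_1$. If (2) fails, then $\sigma\le\lambda$ on $I_1$.*

**Proof.** Put $\xi=r-1/x>0$. By (4) and (5),

$$\nu(j)=U\cdot\frac{r-\beta j}{r+j}\cdot\frac{\xi+j}{\xi+Uj}. \tag{6}$$

Both fractions are positive and decreasing in $j$. At $j=k$ their product is at most $a/r$.

By (5), the investible wealth at deficit $y_k$ is $(a/r)(r(w-c)-c)$. Therefore $\beta\gamma(y_k)=\rho^*(w)-r$. Also,

$$(B-w)\Big(r-\frac1{dR}\Big)=H-r(w-c),\qquad \lambda(w)=\frac{B-w}{\beta(w-c)}.$$

Substituting in (4) gives $\nu(k)\lambda(w)=\sigma(w)$.

By (6), the number $\nu(k)-1$ has the sign of

$$a\Theta(x)(Rx-1)-Rx\big(rx-1+k\Theta(x)\big)=(1+\beta)\big[a(Rx-1)(1-x)-k(R-1)x\big].$$

The identity follows from $\Theta(x)=x+(1+\beta)(1-x)$ and $R-a=(1+\beta)k$. Thus $\sigma(w)>\lambda(w)$ if and only if

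$$R+1-Rx-\frac1x>\frac{k(R-1)}a.$$

Over $x>0$, the left side has maximum $(\sqrt R-1)^2$, attained at $x=R^{-1/2}$. This maximum exceeds the right side exactly when (2) holds.

It remains to check that (2) places $R^{-1/2}$ in $(1/r,1)$. If $\sqrt R\ge r$, then $k\ge\sqrt R(\sqrt R-1)>a(\sqrt R-1)$, contrary to (2). □

We now carry out the interchange.

**Proposition 1.** *For every admissible density and every $w\in I_1$, each optimal share is at least $\sigma(w)$.*

**Proof.** Suppose that an action $u<\nu(k)$ is optimal at $d$. By Lemma 2, $u<\nu(j)\le U$ for all $j\in[0,k]$. Let $Z_0,Z_1$ be independent draws. Lemma 1 gives

$$\psi(d)=E\,\psi\big(d(r-uZ_0)\big)\ge E\,\psi\big(F_{Z_1}(d(r-uZ_0))\big). \tag{7}$$

We claim that, for every $z\in[-k,\tau]$,

$$E\,\psi\big(F_z(d(r-uZ_0))\big)\ge\psi\big(d(r-Uz)\big), \tag{8}$$

and that the inequality is strict for all negative $z$ close to $0$.

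First let $z\ge0$, and put $y=d(r-Uz)$. The map $F_z$ is affine with slope $r+\beta z$. By (5),

$$F_z(x-udZ_0)=ry-(r+\beta z)ud\,Z_0,\qquad 0\le(r+\beta z)ud\le\Theta(y).$$

So (8) is an instance of (3).

Next let $z=-j<0$. Consider the affine functions

$$f_1(\zeta)=d(r+j)(r-u\zeta),\qquad f_2(\zeta)=ry_j-\Theta(y_j)\zeta.$$

We have $f_1(0)\le f_2(0)$ because $U>1$. At $\zeta^*=\gamma(y_j)>0$ we have $f_2(\zeta^*)=1<f_1(\zeta^*)$, because $u<\nu(j)$. Hence $f_1>f_2$ to the right of $\zeta^*$, while $f_1>1$ to the left of $\zeta^*$. It follows that $\psi\circ f_1\ge\psi\circ f_2$ everywhere. By (3), $E\,\psi(f_2(Z_0))\ge\psi(y_j)$, and this proves (8).

For small $j$ we have $y_j<1$, so $\zeta^*<\tau$. Just to the right of $\zeta^*$ we have $f_2<1<f_1$. These draws have positive probability, so (8) is strict.

Integrating (8) over $z=Z_1$ and using (7), we obtain $\psi(d)>E\,\psi(d(r-UZ_1))$. This contradicts (3), since $U=M(x)\le M(d)$. □

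On $I_n$ we move the first return past the next $n$ returns. Here it is convenient to work with wealth.

**Proposition 2.** *For $w\in I_n$ there is a constant $C=C(w,b,r,c)$ such that $\ell(w)\ge\Lambda(w)-C(r-a)$ for all $a\in(0,r)$.*

**Proof.** Put $\varepsilon=1-a/r$, $s_0=w-c$ and $\hat s=r^n\Lambda(w)s_0$. The number $\hat s$ is the investible wealth after $n$ safe periods. Hence $\hat s+c\in(A,G)$, that is, $r<A/\hat s<b$.

In this proof, implied constants depend only on $w,b,r,c$. It suffices to treat small $\varepsilon$, since $C$ can be enlarged to cover the rest. Suppose that it is optimal to risk an amount

$$0\le\theta<r^{-n}\hat s-C_1\varepsilon,$$

where the constant $C_1\ge ns_0$ will be fixed below.

Write $\rho^+=\max\{\rho,r\}$. Theorem A implies $V(w')\le E\,V(\rho^+(w'-c))$ for every real $w'$. Let $\Pi_0=1$ and $\Pi_i=\rho_1^+\cdots\rho_i^+$. Applying this inequality $n$ times after the first period gives

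$$V(w)\le E\,V(f(\rho_0)), \tag{9}$$

where

$$f(\rho)=r\pi+\Pi_n\theta(\rho-r),\qquad \pi=\Pi_n\Big(s_0-\frac cr\sum_{i=1}^n\frac1{\Pi_{i-1}}\Big).$$

Compare this with full investment under the returns $\rho_1,\dots,\rho_n$. Investible wealth then follows $s_i=\rho_is_{i-1}-c$. Since $(1-\varepsilon)\rho_i^+\le\rho_i\le\rho_i^+$, induction gives, for $i\le n$,

$$s_0\ \ge\ \frac{s_i}{\Pi_i}\ \ge\ s_0-c\sum_{l=1}^i\frac1{\Pi_l}-i\varepsilon s_0\ \ge\ r^{-n}\hat s-n\varepsilon s_0\ >\ \theta. \tag{10}$$

So this plan is feasible, and $V(w)\ge E\,V(s_n+c)$. The numbers $r^i/\Pi_i$ are non-increasing. Therefore (10) also yields

$$\frac{s_n-\pi}{\Pi_n}\ \ge\ c\sum_{i=1}^nr^{-i}\Big(\frac{r^{i-1}}{\Pi_{i-1}}-\frac{r^i}{\Pi_i}\Big)-n\varepsilon s_0\ \ge\ cr^{-n}\Big(1-\frac{r^n}{\Pi_n}\Big)-n\varepsilon s_0. \tag{11}$$

Fix $\rho_1,\dots,\rho_n$, and let $E_0$ denote expectation over $\rho_0$.

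If $s_n\ge\pi$, an agent with wealth $s_n+c$ can risk $\Pi_n\theta$, by (10). He then obtains at least $f(\rho_0)$. Hence $E_0V(f(\rho_0))\le V(s_n+c)$.

If $s_n<\pi$, then (11) gives $\Pi_i=r^i+O(\varepsilon)$ for all $i\le n$. Hence $\pi$ and $s_n$ are both $\hat s+O(\varepsilon)$. For small $\varepsilon$, the return $\bar\rho=A/s_n$ lies in $(r,b)$, and

$$f(\bar\rho)=r\hat s+r^n\theta\Big(\frac A{\hat s}-r\Big)+O(\varepsilon)\le A-r^nC_1\varepsilon\Big(\frac A{\hat s}-r\Big)+O(\varepsilon).$$

The implied constant does not depend on $C_1$. Fix $C_1$ so large that the right side is less than $A$.

Then $f(\rho)<A$ for $\rho\le\bar\rho$. The affine function $\rho s_n-f(\rho)$ is negative at $r$ and positive at $\bar\rho$, so it is positive beyond $\bar\rho$. Thus $V(f(\rho))\le V(\rho s_n)$ for all $\rho$, with strict inequality just above $\bar\rho$. Consequently $E_0V(f(\rho_0))<V(s_n+c)$.

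The second case has positive probability, since it occurs whenever $\rho_1,\dots,\rho_n<r$. So (9) gives $V(w)<E\,V(s_n+c)\le V(w)$, a contradiction. □

We turn to the examples. Fix $w\in I_n$ and $j\in(0,k]$ with $y_j<1$, and put $D_i=(r+j)^{-i}$. Since $x<d(r+j)^n<y_j$, definition (4) gives

$$\max\{1,\nu(j)\}<M(y_j)<U. \tag{12}$$

Fix any $u_0,u_1$ with $\max\{1,\nu(j)\}<u_0<u_1<U$. We shall construct a density for which $u_0$ is strictly better than every action $u\ge u_1$. A rare loss of size $j$ will rule out actions close to $U$ or above it. A much smaller loss will rule out the others.

The next lemma supplies thresholds. Informally, $D_i$ is the critical deficit for withstanding $i$ draws equal to $-j$. Likewise, $\Gamma_i$ is critical for $i$ such draws and one draw $p$, in any order.

**Lemma 3.** *For every $y'\in(1/r,1)$ there exist $p\in[\gamma(y'),\tau)$ and numbers*

$$1>\Gamma_0>\dots>\Gamma_{n-1}=y'D_{n-1},\qquad M(\Gamma_0)=v_0>\dots>v_{n-1}>1,$$

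*such that*

$$\Gamma_i(r-v_ip)=D_i\quad(i\ge0),\qquad \Gamma_i(r+v_ij)=\Gamma_{i-1}\quad(i\ge1). \tag{13}$$

**Proof.** Given $p\in(0,\tau)$, put $\Gamma_0=\gamma^{-1}(p)$ and $v_0=M(\Gamma_0)$. Inductively, the equation

$$\frac{r-vp}{r+vj}=\frac{r-v_{i-1}p}{r+j}$$

has a solution $v_i\in(1,v_{i-1})$, as one sees by comparing the two sides at these end points. Set $\Gamma_i=\Gamma_{i-1}/(r+v_ij)$. Then (13) holds.

It follows from (13) that $r(p+j)\Gamma_i=p\Gamma_{i-1}+jD_i$, so each $\Gamma_i$ is continuous in $p$. It also follows that

$$\frac1{r-p}<\frac{\Gamma_{n-1}}{D_{n-1}}\le\gamma^{-1}(p).$$

The middle term therefore tends to $1/r$ as $p\downarrow0$ and to $1$ as $p\uparrow\tau$. Choose $p$ at which it equals $y'$. Then $p\ge\gamma(y')$. □

*Choice of constants.* Let $\mu=\max\{r-u_0\tau,\ r/(r+j)\}$, so that $0<\mu<1$. For $\eta>0$ put

$$v=U+\eta,\qquad y'=d\big(r+(U-2\eta)j\big)(r+j)^{n-1}.$$

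Fix $\eta$ so small that

$$u_1<U-2\eta,\quad v<M(x/r),\quad \mu(r+vj)<r+(U-2\eta)j,\quad d(r-u_0\gamma(y'))<D_n.$$

All four inequalities hold at $\eta=0$, the last because $u_0>\nu(j)$. Apply Lemma 3 to $y'$. Then

$$\Gamma_{n-1}=d\big(r+(U-2\eta)j\big),\qquad \mu\,d(r+vj)<\Gamma_{n-1},\qquad d(r-u_0p)<D_n. \tag{14}$$

For a small $\delta\in(0,j)$, to be fixed in the proof of Proposition 3, choose $p'$ with

$$\gamma\big(x(1+u_0\delta/r)\big)<p'<\gamma\big(x(1+u_1\delta/r)\big). \tag{15}$$

Thus $p'\to\gamma(x)$ as $\delta\to0$. Finally, put

$$m=n^2+2,\qquad e=(n+1)m,\qquad K=(n+2)m,\qquad S=(n+1)K=(n+2)e.$$

*The density.* For small $q>0$, let $Z$ be a mixture of seven types.

| Type | Location | Probability |
|---|---|---|
| $\mathsf P$ | $p$ | $q^e$ |
| $\mathsf Q$ | $p'$ | $q^{K-1}$ |
| $\mathsf N_0$ | $0$ | $q^K/2$ |
| $\mathsf N_1$ | $-\delta$ | $q^K/2$ |
| $\mathsf L$ | $-j$ | $q^{K+n}$ |
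| $\mathsf X$ | uniform on $[-k,\tau]$ | $q^S$ |
| $\mathsf T$ | $\tau$ | the remainder |

Each type other than $\mathsf X$ has a continuous density on $[-k,\tau]$ supported within distance $q$ of its location. Type $\mathsf N_0$ is supported in $[-q,0]$. The resulting density of $\rho$ is admissible.

From now on $\psi$ refers to this density. Implied constants may depend on anything except $q$. A draw is not of type $\mathsf T$ with probability $O(q^e)$.

**Lemma 4.** *There is $d_0>0$, independent of $\delta$ and $q$, with $\psi(d_0)=O(q^S)$. Moreover, for fixed $y$ and small $q$:*

*(a) if $0\le i\le n$ and $y<D_i$, then $\psi(y)=O(q^{(i+1)e})$;*

*(b) if $0\le i<n$ and $y<\Gamma_i$, then $\psi(y)=O(q^{(i+1)(K-1)})$;*

*(c) if $0\le i<n$ and $y>\Gamma_i$, then $\psi(y)\ge q^{e+i(K+n)}$.*

**Proof.** Choose $d_0$ so small that, starting from $d_0$, the action $2r/\tau$ remains feasible for $n+2$ periods as long as the deficit is positive. Under this action, one draw of type $\mathsf T$ makes the deficit negative. Hence $\psi(d_0)=O(q^{(n+2)e})=O(q^S)$.

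For the other claims we may assume $0<y<1$. For any fixed $u\in(1,M(y)]$ there is a constant $C$ such that

$$\psi(y)\le C\,E\big[\psi(y(r-uZ));\ \text{type}\ne\mathsf T\big]+O(q^S). \tag{16}$$

To see this, repeat the action $u$ while draws of type $\mathsf T$ occur. Each such draw multiplies the deficit by at most a fixed number less than $1$. So the deficit falls below $d_0$ within a fixed number $C$ of periods. In each of these periods, the other types contribute at most the expectation in (16), because the current deficit is at most $y$. Type $\mathsf X$ contributes only $O(q^S)$, and we ignore it in (a) and (b).

(a) For $i=0$, use (16) and $\psi\le1$. For $i\ge1$, choose $u\in(1,M(y)]$ with $y(r+uj)<D_{i-1}$, and use (16) and induction.

(b) Apply (16) with $u=v_i$, which is feasible because $v_i\le M(\Gamma_0)$. By (13), type $\mathsf P$ leads below $D_i$ with a fixed margin. By (a), it contributes $O(q^{(i+2)e})$, and $(i+2)e\ge(i+1)K$. The remaining types have probability $O(q^{K-1})$. If $i\ge1$, they lead below $\Gamma_{i-1}$ with a fixed margin, and induction applies.

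(c) Let $u$ be optimal at $y$. Suppose first that $u\le v_i$, which is automatic if $i=0$. Then type $\mathsf P$ leads above $D_i$ with a fixed margin. Since optimal actions are at least $1$, a further $i$ draws of type $\mathsf L$ bring the deficit to at least $1$. This gives the bound. If $u>v_i$, then type $\mathsf L$ leads above $\Gamma_{i-1}$ with a fixed margin, and induction applies. □

**Proposition 3.** *Let $w\in I_n$ and $j\in(0,k]$, and suppose that $y_j<1$. Then $\ell(w)\le\max\{1,\nu(j)\}\,\lambda(w)$.*

**Proof.** For the density just constructed, define

$$J(u)=E\big[\psi(d(r-uZ));\ \text{type}\ne\mathsf N_0\big].$$

The omitted part of the expectation is non-decreasing in $u$, because draws of type $\mathsf N_0$ are non-positive. It therefore suffices to show that $J(u)>J(u_0)$ for all feasible $u\ge u_1$. No such action is then optimal, and $u_1$ can be taken arbitrarily close to $\max\{1,\nu(j)\}$.

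*Upper bound for $J(u_0)$.* Use the action $u_0$ in the first period, and afterwards use $\min\{v,M(y)\}$ at deficit $y$. Call the types $\mathsf Q,\mathsf N_0,\mathsf N_1$ *minor*. Stop as soon as one of the following occurs:

- the deficit is at most $d_0$;
- a draw has type $\mathsf P$, $\mathsf L$ or $\mathsf X$;
- there have been $n+1$ minor draws.

Write $\omega$ for any error that can be made arbitrarily small by taking $\delta$ and $q$ small. Before stopping, and after $t\le n$ minor draws, the deficit is at most $r^td+\omega<1$. So each action after the first equals $v$ if $t<n$, and lies in $[U-\omega,v]$ if $t=n$.

In particular, all actions are at least $u_0>1$. Draws of type $\mathsf T$ therefore contract the deficit by a fixed factor, and the stopping time is bounded uniformly for small $\delta$ and $q$. By repeated use of (3), $J(u_0)$ is at most the expectation of $\psi$ at the final deficit, taken over the event that the first type is not $\mathsf N_0$.

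Only finitely many sequences of types arise, and we examine them in turn. Stopping at a deficit of at most $d_0$, or at type $\mathsf X$, contributes $O(q^S)$.

Suppose that we stop at type $\mathsf P$ after $t$ minor draws. By (14), the final deficit is at most

$$\max\{0,\ r^td(r-u_0p)\}+\omega<D_{n-t}.$$

By Lemma 4(a), the contribution is $O(q^{te+e+(n-t+1)e})=O(q^S)$.

Suppose that we stop at type $\mathsf L$ after $t$ minor draws. This has probability $O(q^{t(K-1)+K+n})$, which is $O(q^S)$ if $t=n$. Let $t<n$. If this is the first period, the final deficit is $d(r+u_0j)+\omega<\Gamma_{n-1}$. Otherwise at least one draw came earlier. The definition of $\mu$, with (13) and (14), then bounds the final deficit by

$$\mu(r+j)^t\,d(r+vj)+\omega<(r+j)^t\,\Gamma_{n-1}\le\Gamma_{n-1-t}.$$

In either case, Lemma 4(b) gives a contribution $O(q^{n(K-1)+K+n})=O(q^S)$.

Suppose finally that we stop at the $(n+1)$st minor draw. A sequence without $\mathsf Q$ has probability $O(q^S)$. A sequence ending below $1$ with a fixed margin contributes $O(q^{(n+1)(K-1)+e})=O(q^S)$, by Lemma 4(a). Up to errors $\omega$, the draws multiply the deficit by the following factors:

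- $\mathsf N_0$ and $\mathsf N_1$ by $r$;
- $\mathsf T$ by at most $r-u_0\tau<1$, and by at most $r-U\tau$ after the first period;
- $\mathsf Q$ in the first period by $r-u_0\gamma(x)<r$;
- $\mathsf Q$ in the last period by at most $r-U\gamma(x)=1/x$;
- $\mathsf Q$ in any other period by $r-v\gamma(x)<1/x$.

Since $dr^n/x=1$ and $1/x<r$, only two kinds of sequence containing $\mathsf Q$ can fail to end below $1$ with a fixed margin.

In the first kind, the only $\mathsf Q$ comes in the first period. If there is also a $\mathsf T$, the sequence does end below $1$ with a fixed margin, because

$$(r-\gamma(x))(r-U\tau)=r-\gamma(x)-(U-1)\tau\,(r-\gamma(x))<r-U\gamma(x)=1/x.$$

Here we used $\tau>\gamma(x)$ and $r-\gamma(x)>1$. The sequences of this kind without $\mathsf T$ have total probability $q^{S-1}$.

In the second kind, there are $n$ draws of type $\mathsf N_0$ or $\mathsf N_1$, followed by $\mathsf Q$, and nothing else. Those beginning with $\mathsf N_1$ have total probability $q^{S-1}/2$. Among them is $\mathsf N_1\mathsf N_0\cdots\mathsf N_0\mathsf Q$, with probability $2^{-n}q^{S-1}$. Along this sequence, the deficit before the last draw tends to $x(1+u_0\delta/r)>x$ as $q\to0$. The last action is therefore full investment. By (15), the sequence ends below $1$ with a margin independent of $q$.

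For every sufficiently small fixed $\delta$, we have proved that

$$J(u_0)\le\Big(\frac32-2^{-n}\Big)q^{S-1}+O(q^S). \tag{17}$$

*Lower bounds for $J(u)$.* Let $u\ge U-\eta$. By (14), a first draw of type $\mathsf L$ leads above $\Gamma_{n-1}$ with a fixed margin. Lemma 4(c) gives

$$J(u)\ge q^{e+n(K+n)}=q^{S-2}. \tag{18}$$

Now let $u_1\le u\le U-\eta$. Draws of types $\mathsf N_0$ and $\mathsf N_1$ are non-positive, so

$$\psi(y)\ge q^K\psi(ry)\qquad\text{for all }y>0. \tag{19}$$

A first draw of type $\mathsf Q$ leads to a deficit of at least

$$d\big(r-(U-\eta)\gamma(x)\big)-\omega>d/x=r^{-n}.$$

By (19), its contribution to $J(u)$ is at least $q^{K-1}q^{nK}=q^{S-1}$.

Fix $\delta$ small enough for this estimate and for (17), and let $q\to0$. A first draw of type $\mathsf N_1$ leads to a deficit $y$ with $r^{n-1}y\ge x(1+u_1\delta/r)-o(1)$. From deficit $r^{n-1}y$, either ruin is already certain or, by (15), type $\mathsf Q$ leads above $1$ under every action. Hence $\psi(r^{n-1}y)\ge q^{K-1}$. By (19), type $\mathsf N_1$ contributes at least $q^{S-1}/2$. Therefore

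$$J(u)\ge\tfrac32\,q^{S-1}. \tag{20}$$

Estimates (18) and (20) are uniform in $u$. With (17), they give $J(u)>J(u_0)$ for all feasible $u\ge u_1$ once $q$ is small. □

**Proof of Theorem 1.** Let $w\in I_n$.

Suppose first that $y_k\ge1$. Since $y_j$ increases continuously from $y_0=x<1$, we can choose $j$ so that $y_j$ approaches $1$ from below. Proposition 3 and (12) give $\ell(w)\le M(y_j)\lambda(w)$, and $M(y_j)\to1$. Hence

$$\ell(w)=\lambda(w)\qquad\text{if }y_k\ge1. \tag{21}$$

Suppose next that $y_k<1$. Let $\tilde w$ be the wealth with deficit $\tilde d=R^{n-1}d$, and mark the quantities associated with $\tilde w$ by a tilde. Then $x\le r\tilde d<y_k<1$, so $\tilde w\in I_1$. Moreover, $\tilde U\le U$ and $\tilde y_k\le y_k$. At $j=k$, the factor in parentheses in the definition of $\nu$ is the same for $w$ and $\tilde w$. Therefore $\nu(k)\le\tilde\nu(k)$. Proposition 3 and Lemma 2 now give

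$$\frac{\ell(w)}{\lambda(w)}\ \le\ \max\Big\{1,\frac{\sigma(\tilde w)}{\lambda(\tilde w)}\Big\}\ \le\ \max\Big\{1,\frac ar\,U\Big\}\qquad\text{if }y_k<1. \tag{22}$$

For (i), the lower bound follows from Theorem A and Proposition 1. The upper bound follows from (21) and (22), since $\tilde w=w$ when $n=1$.

For (ii), if (2) holds, combine (i) with Lemma 2. If (2) fails, then $\sigma\le\lambda$ on $I_1$, so (21) and (22) give $\ell=\lambda$ on every $I_n$.

For (iii), the lower bound is Proposition 2. The upper bound follows from (21), (22) and $U\lambda(w)=\Lambda(w)$. Since $\lambda(w)<\Lambda(w)$ and neither depends on $a$, the upper bound equals $(a/r)\Lambda(w)$ for $a$ close to $r$. This gives the exact order.

For (iv), if $R^n\ge r^{n+1}$, then $y_k>dR^n>1$, and (21) applies. □

## References

E. Bayraktar and V.R. Young, Minimizing the probability of lifetime ruin under borrowing constraints, Insurance Math. Econom. 41 (2007) 196–221.

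H. Brown, Withdrawal success optimization, arXiv:2311.06665 (2023).

S. Browne, Survival and growth with a liability: optimal portfolio strategies in continuous time, Math. Oper. Res. 22 (1997) 468–493.

R.W. Chen, L.A. Shepp and A. Zame, A bold strategy is not always optimal in the presence of inflation, J. Appl. Probab. 41 (2004) 587–592.

Q. Guilmant, F. Luca, R. Mayr, J. Ouaknine and J. Worrell, On periodic and aperiodic optimal strategies in solvency games, arXiv:2609.19438 (2026).

D.C. Heath, W.E. Pruitt and W.D. Sudderth, Subfair red-and-black with a limit, Proc. Amer. Math. Soc. 35 (1972) 555–560.

M. Majumdar and R. Radner, Linear models of economic survival under production uncertainty, Econ. Theory 1 (1991) 13–30.

C.J. Rook, Minimizing the probability of ruin in retirement, arXiv:1501.00419 (2015).

S.M. Ross, Introduction to Stochastic Dynamic Programming (Academic Press, New York, 1983).

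S. Roy, Theory of dynamic portfolio choice for survival under uncertainty, Math. Social Sci. 30 (1995) 171–194.

J. Schweinsberg, Improving on bold play when the gambler is restricted, J. Appl. Probab. 42 (2005) 321–333.

*Correction to Section 1.* In the informal description of the sawtooth bound, the period count is off by one. The integer $n$ is the largest number of periods of safe investment after which survival is still possible, as in the definition of $I_n$. The approximation described there holds at each fixed $w\in I_n$, with a constant depending on $w,b,r,c$. Theorem 1 and its proof are unaffected.
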